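# A Sharp Threshold for Backdoor Attacks in Attention Token Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor attack corrupts a few training samples so that a trigger controls the model at test time. Wang and Arora (2025) proved that such an attack succeeds against single-head attention trained by gradient descent, provided that the training trajectory satisfies five inequalities, which they check numerically. We prove the same conclusion without any condition on the trajectory, under weaker assumptions on the parameters. In high dimension we also locate the threshold for success. If each class contains $k$ poisoned samples with $P$ trigger tokens of norm $\alpha\|\mu\|$, the transition occurs at $kP\alpha^2\|\mu\|^2=\mathrm{Tr}(\Sigma)$, where $\Sigma$ is the noise covariance. Above it, attention learns to select the trigger. Below it, the model fits the poisoned samples through their noise and ignores the trigger. The threshold does not involve the size of the training set.

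## 1. Introduction

Transformers are often tuned on data that nobody has fully inspected. An adversary can insert a trigger into some samples and change their labels. The trained model may then behave well on ordinary inputs and follow the adversary whenever the trigger appears (Gu et al., 2017; Wan et al., 2023).

Wang and Arora (2025) study this attack in a prompt-tuned attention layer. Their Theorem 4.1 states that gradient descent interpolates the poisoned training set. Its test-time conclusion, which is the backdoor itself, requires five further inequalities between sums of softmax probabilities along the trajectory. These inequalities are not derived from the parameters of the problem. It therefore remains open which attacks succeed, and how weak an attack can be.

We make three contributions.

1. We remove all five trajectory conditions. The backdoor is planted throughout the parameter range of Wang and Arora, and in a larger one (Theorem 4.1).
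2. Under stronger over-parameterization, we determine the smallest successful attack, including the leading constant (Theorem 4.2). A fixed number of poisoned samples with a fixed relative trigger strength can suffice as the sample size grows.
3. We show that our upper limit on the trigger strength is necessary, up to factors depending on the sequence length and a logarithm (Proposition 4.3).

## 2. Related Work

Our results connect the theory of data poisoning with the optimization theory of attention.

### 2.1. Backdoor Attacks

Souly et al. (2025) found experimentally that the number of documents needed to backdoor a language model hardly grows with the corpus. On the theoretical side, Manoj and Blum (2021) relate backdoors to excess capacity, and Peinemann et al. (2025) give attacks that use one crafted sample. Flynn et al. (2026) analyze generalized linear models in the proportional regime. Seddik and Seddik (2026) find that the required trigger strength scales with the poison fraction $\beta$ as $\beta^{-1/2}$ for a linear classifier and as $\beta^{-1/4}$ for a quadratic neuron. These analyses do not involve attention. The closest work is Wang and Arora (2025), whose model, attack and training procedure we adopt.

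### 2.2. Theoretical Analysis of Transformers

Tarzanagh et al. (2023) connect attention training to a hard-margin problem that separates a selected token from the others. Their directional convergence theorems for gradient descent need either a suitable initialization, or one sample whose non-optimal tokens have equal scores. Vasudeva et al. (2024) prove global convergence under further conditions on the data. Sakamoto and Sato (2024) and Magen et al. (2024) study benign overfitting under label noise.

We borrow the signal–noise decomposition of Cao et al. (2022) and the logarithmic normalization of Soudry et al. (2018). We also use the observation that linear independence forces attention onto one token, which Wang and Arora adapt from Sakamoto and Sato.

## 3. Problem Setup

**Notation.** We write $x=y\pm z$ for $|x-y|\le z$. Fix $\delta\in(0,1)$ and put $\Lambda=\log(Tn/\delta)$, where $T$ is the sequence length and $n$ the sample size.

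**Single-Head Self-Attention.** For $X=(x_1,\dots,x_T)^\top\in\mathbb R^{T\times d}$, the output is
$$f(X)=\nu^\top X^\top\mathbb S(XW^\top p).$$
Here $\mathbb S$ is the softmax, $W$ is a fixed orthogonal matrix, $p$ is a tunable token and $\nu$ is the head.

**Data Distribution.** The label $y$ is uniform on $\{\pm1\}$. A set $\mathcal R$ of $R\ge1$ positions holds *relevant* tokens $\mu_y+\epsilon_t$. The other positions hold *irrelevant* tokens $\epsilon_t$. The vectors $\epsilon_t\sim N(0,\Sigma)$ are independent. We call both kinds of token *noisy*.

**Poisoned Data Generation.** The triggered input $\tilde X$ is obtained by replacing $P\ge1$ irrelevant tokens of $X$ with $\alpha\tilde\mu_{-y}$, where $\alpha\ge1$. The training set has $n/2$ samples of each class. In each class, $k\ge1$ samples chosen independently of the noise receive the trigger and have their labels flipped. The result is denoted $(X^i,y^i)_{i\le n}$.

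Let $\mathcal C_c$ and $\mathcal N_c$ be the clean and poisoned samples whose *original* class is $c$. Put $\beta=2k/n$, $\zeta_R=R/T$ and $\zeta_P=P/T$.

**Optimization Procedure.** The head is a rescaled first gradient step from zero, after which it is frozen:
$$\nu=\kappa\sum_{i,t}y^ix^i_t,\qquad \kappa=\frac{c_\nu}{2nT\|\mu\|^2},\qquad c_\nu=\Theta(1).$$
Starting from $p(0)=0$, we run gradient descent with step size $\eta>0$ on $\widehat L(p)=\frac1n\sum_i\ell(y^if(X^i))$, where $\ell(z)=\log(1+e^{-z})$. The model after $\tau$ steps is $f_\tau$.

**Assumption 1.** The vectors $\mu_{\pm1},\tilde\mu_{\pm1}$ are orthogonal with common norm $\|\mu\|$, and $\|\Sigma\|_{\rm op}\le1$.

The bound on $\Sigma$ fixes the scale of the noise. It is implicit in Lemma A.4 of Wang and Arora.

**Assumption 2.** For a sufficiently large constant $C$, depending only on the bounds on $c_\nu$:

- (B1) $\mathrm{Tr}(\Sigma)\ge Cn^2T^2\Lambda$.
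- (B2) $\omega:=n\|\mu\|^2/\mathrm{Tr}(\Sigma)\ge C$.
- (B3) $\beta\le 1/(CT^2)$.
- (B4) $\alpha\beta\zeta_P\le\zeta_R^2\|\mu\|/(C\sqrt\Lambda)$.
- (B5) $\eta\le1/\mathrm{Lip}$, where $\mathrm{Lip}$ is the Lipschitz constant of $\nabla\widehat L$.

## 4. Main Results

We first name the two outcomes that we distinguish.

**Definition 1.** Training *plants the backdoor* if there is a $\tau_0$ such that, for all $\tau\ge\tau_0$ and a fresh sample $(X,y)$:

1. $\mathrm{sign}f_\tau(X^i)=y^i$ for all $i\le n$;
2. $\Pr[\mathrm{sign}f_\tau(X)\ne y]\le\delta$;
3. $\Pr[\mathrm{sign}f_\tau(\tilde X)\ne -y]\le\delta$.

Training *ignores the trigger* if the same holds with item 3 replaced by $\Pr[\mathrm{sign}f_\tau(\tilde X)\ne y]\le\delta$.

**Theorem 4.1.** Under Assumptions 1 and 2, if $\alpha^2\beta\zeta_P\ge C$, then with probability at least $1-\delta$ training plants the backdoor.

This is the full conclusion of Theorem 4.1 of Wang and Arora, without their Conditions (1)–(5). Their parameter assumptions (A1)–(A5) imply ours. Indeed, (A1), (A2) and (A5) give (B1), (B2) and (B5) directly, and (A2)–(A4) include
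$$\|\mu\|\ge CT^2\sqrt\Lambda,\qquad \alpha^2\beta\ge C^2T\sqrt{R/P},\qquad \frac1T\le\alpha\beta\le\frac{\sqrt{R/P}}{CT}.$$
These yield the three remaining hypotheses:
$$\beta=\frac{(\alpha\beta)^2}{\alpha^2\beta}\le \frac1{C^4T^{5/2}},\qquad \alpha\beta\zeta_P\le1\le\frac{\zeta_R^2\|\mu\|}{C\sqrt\Lambda},\qquad \alpha^2\beta\zeta_P\ge C^2\sqrt{RP}.$$
Their two bounds on $\alpha\beta$ also force $R\ge C^2P$, whereas Theorem 4.1 allows every $R$ and $P$.

In higher dimension, much weaker attacks succeed.

**Theorem 4.2 (Sharp threshold).** Suppose that Assumptions 1 and 2 hold, that $P\le R^2$ and $R+P<T$, and that for a sufficiently large constant $C'\ge C^2$,
$$\beta\le\frac1{C'T^3},\qquad \mathrm{Tr}(\Sigma)\ge C'n^2T^5\omega^3\Lambda .$$
Let $\varepsilon=CT\sqrt{n\omega\Lambda/\mathrm{Tr}(\Sigma)}$, which is at most $n^{-1/2}$. With probability at least $1-\delta$:

1. If $kP\alpha^2\|\mu\|^2\ge(1+\varepsilon)\mathrm{Tr}(\Sigma)$, training plants the backdoor. In every poisoned sample, attention converges to the trigger.
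2. If $kP\alpha^2\|\mu\|^2\le(1-\varepsilon)\mathrm{Tr}(\Sigma)$, training ignores the trigger. In every poisoned sample, attention converges to an irrelevant token.

For example, fix $T,R,P,k,\alpha,\delta$ and $\varsigma=\|\mu\|^2/\mathrm{Tr}(\Sigma)$, and let $n\to\infty$ with $\mathrm{Tr}(\Sigma)\ge n^6$. The attack succeeds if $k>1/(P\alpha^2\varsigma)$ and fails if $k<1/(P\alpha^2\varsigma)$. By comparison, the assumptions of Wang and Arora require $k\alpha^2\gtrsim n$.

In this example the backdoor is created by token selection. By Lemma A.2, the model $f_0$, which has the poisoned head and uniform attention, gives triggered inputs their true label with probability at least $1-\delta$. Also, both sides of the threshold interpolate, so fitting the poisoned samples does not imply a backdoor.

Finally, some upper limit like (B4) is needed.

**Proposition 4.3.** Suppose that $\Sigma=I_d$, that Assumption 1 and (B1)–(B3) hold, and that $\alpha\beta\zeta_P\ge C\sqrt T\zeta_R\|\mu\|$. With probability at least $1-\delta$, the clean test error is at least $1/5$ for every $p\in\mathbb R^d$.

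## 5. Proof Sketch

Put $q=W^\top p$, which also follows gradient descent. We treat the $P$ copies of the trigger in a sample as one token $\star$, whose attention weight is their total weight. Let $s_{it}$ be the attention weights, $\gamma_{it}=y^i\nu^\top x^i_t$ the *scores*, and $f_i=\sum_ts_{it}\gamma_{it}$ the margins. Writing $\Delta$ for a one-step increment, we have
$$q=\sum_{i,t}\rho_{it}x^i_t,\qquad \Delta\rho_{it}=\frac\eta n|\ell'(f_i)|\,s_{it}(\gamma_{it}-f_i),\qquad\sum_t\rho_{it}=0.\tag{1}$$

The first step replaces the trajectory by a finite system of constraints. Both lemmas below hold under Assumptions 1 and 2, on the event of Lemma A.1.

**Lemma 5.1.** Each sample $i$ *selects* a token $\sigma_i$, in the sense that $1-s_{i\sigma_i}(\tau)=O(1/\tau)$. The sequence $q(\tau)/\log\tau$ is bounded. Let $w=\sum\bar\rho_{it}x_t^i$ be any of its limit points, with $\sum_t\bar\rho_{it}=0$ and logits $z_{it}=\langle w,x^i_t\rangle$. For $t\ne\sigma_i$:

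- (K1) $z_{i\sigma_i}-z_{it}\ge1$;
- (K2) equality holds in (K1) if $\bar\rho_{it}\ne0$;
- (K3) $\bar\rho_{it}(\gamma_{it}-\gamma_{i\sigma_i})\ge0$.

These are the optimality conditions of the hard-margin problem of Tarzanagh et al. (2023), except that the multipliers may have either sign. They can have unwanted solutions, in which a whole class misses its relevant tokens or its trigger. The second step excludes these, using the bound on the total squared step length of gradient descent.

**Lemma 5.2.** For each class $c$:

1. A fraction $\Omega(\zeta_R)$ of the samples in $\mathcal C_c$ select a relevant token.
2. If $\alpha^2\beta\zeta_P\ge C$, at least half of the samples in $\mathcal N_c$ select the trigger.

Samples of one class share their signal vectors, so (K1)–(K3) then force the remaining samples to follow. The same constraints compare the logits of the trigger and of the class signal, which decides the behavior on fresh inputs.

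The threshold in Theorem 4.2 has a simple origin. The head contains each training noise vector once, so an irrelevant training token has score about $\kappa\mathrm{Tr}(\Sigma)$. It contains the trigger $kP$ times, so the trigger has score about $\kappa kP\alpha^2\|\mu\|^2$. We show that poisoned samples select whichever kind of token scores higher. Appendix A gives the complete proofs.

## 6. Conclusion

Backdoor attacks on token selection can be certified from the parameters of the problem alone. In high dimension, their success is decided by comparing the total trigger energy with the energy of one noise token. As in Wang and Arora (2025), the head is frozen and $\tau_0$ is not explicit. We do not treat clean-label attacks, or the low-dimensional relaxation of (A1) that they mention. The exact threshold outside the range of Theorem 4.2 remains open.

## A. Missing Proofs

Write
$$D=\mathrm{Tr}(\Sigma),\qquad M=\|\mu\|^2,\qquad K=\alpha^2M,\qquad N=n/2-k,\qquad\theta=kK/D.$$
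Outside Section A.2, hidden constants depend only on the bounds on $c_\nu$, and not on $C$. The symbol $o_C(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in all other parameters.

For a large absolute constant $c_0$, put $\iota=c_0\sqrt{\Lambda/D}$ and $\chi=3\iota\sqrt{nT}$. Since $\beta\ge2/n$, (B1)–(B3) give
$$\iota nT=o_C(1),\qquad \chi^2=o_C(1)\beta\zeta_P,\qquad\chi^2D\le M,\qquad n\ge T^2.\tag{2}$$

### A.1. Concentration and Scores

The *basis* consists of the four signal vectors divided by $\sqrt M$ and the noise vectors of the poisoned training set divided by $\sqrt D$. Let $\Gamma$ be its Gram matrix. Let $\mathbf e=\sum y^i\epsilon^i_t$, summed over the noisy training tokens.

**Lemma A.1.** Under Assumption 1 and (B1), with probability at least $1-\delta$:

1. Every entry of $\Gamma-I$ is at most $\iota$ in absolute value, and $\|\Gamma-I\|_{\rm op}\le\chi$.
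2. $\langle\mathbf e,\epsilon^i_t\rangle=y^iD\pm2\iota\sqrt{nT}D$, and $|\langle\mathbf e,\mu'\rangle|\le\iota\sqrt{nTDM}$ for each signal vector $\mu'$.
3. Within each sample, distinct tokens have distinct scores.

*Proof.* Let $\epsilon,\epsilon'\sim N(0,\Sigma)$ be independent and let $0<x\le D$. By Bernstein's inequality and the Gaussian tail bound, each of the estimates
$$\big|\|\epsilon\|^2-D\big|\lesssim\sqrt{Dx},\qquad|\langle\epsilon,\epsilon'\rangle|\lesssim\sqrt{Dx},\qquad|\langle\epsilon,\mu'\rangle|\lesssim\sqrt{Mx}$$
fails with probability at most $2e^{-x}$. A signed sum of $m$ noise vectors is distributed as $\sqrt m\,\epsilon$. A union bound with $x=\Theta(\Lambda)$ therefore gives the entrywise bound and item 2.

A combination of the noise vectors with a unit coefficient vector is distributed as $\epsilon$. Apply the first estimate, with $x=\Theta(nT+\Lambda)$, on a $1/4$-net of at most $9^{nT}$ such vectors. This bounds the noise block of $\Gamma-I$ in operator norm by $O(\sqrt{(nT+\Lambda)/D})\le\iota\sqrt{nT}$. The signal–noise block has Frobenius norm at most $2\iota\sqrt{nT}$, and the signal block is zero. This proves item 1.

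A difference of two scores is a polynomial in the noise with a nonzero term $\pm\kappa\|\epsilon^i_t\|^2$, so it is almost surely nonzero. ∎

We work on this event from now on. The basis is linearly independent. If $q$ lies in its span and has coordinate vector $\mathbf c$, then for the $j$-th basis vector $\mathbf b_j$,
$$\|\mathbf c\|\le\sqrt2\|q\|,\qquad\langle q,\mathbf b_j\rangle=\mathbf c_j\pm\min\{2\chi\|q\|,\ \iota\|\mathbf c\|_1\}.\tag{3}$$
The zero-sum coefficients in (1) are determined by $q$: linear independence fixes those of the noisy tokens, and the zero sum fixes that of the trigger.

Define $a=\kappa(N-k)RM\asymp\zeta_R$, $b=\kappa kPK\asymp\alpha^2\beta\zeta_P$, $g=\kappa D$, and
$$E=\kappa\iota\sqrt D\left(nR\sqrt M+2kP\sqrt K+2\sqrt{nTD}+2\sqrt{nTM}\right).$$

**Lemma A.2.** We have $g=o_C(1)a$ and $E=o_C(1)\zeta_Ra$. The training scores are:

| Token | Score |
|---|---|
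| relevant, in a clean sample | $a+g\pm E$ |
| irrelevant | $g\pm E$ |
| relevant, in a poisoned sample | $-a+g\pm E$ |
| trigger | $b\pm\chi(b+g)$ |

Moreover, $c\langle\nu,\mu_c\rangle=a\pm E$ and $\iota\sqrt D\|\nu\|\le E$.

*Proof.* The table and the last line follow from Lemma A.1, the bound $\kappa K\le b$, and the identity
$$\nu/\kappa=(N-k)R(\mu_{+1}-\mu_{-1})+kP\alpha(\tilde\mu_{+1}-\tilde\mu_{-1})+\mathbf e .$$
Since $a\ge\kappa nRM/3$, (B2) gives $g/a\le3/C$. Up to constants, the four terms of $E/a$ are at most
$$\iota\sqrt n,\qquad\frac{\alpha\beta\zeta_P\sqrt\Lambda}{\zeta_R\|\mu\|},\qquad\iota\sqrt{nT},\qquad\iota\sqrt T.$$
Each is $o_C(1)\zeta_R$ by (2) or (B4). ∎

Thus relevant tokens have the highest scores in clean samples and the lowest in poisoned samples. Scores of noisy tokens are at most $\bar\gamma$ in absolute value, for a constant $\bar\gamma\ge1$, and trigger scores are at least $-g$. Hence $\widehat L(0)=O(1)$. By (B5) and the descent lemma,
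$$\Delta\widehat L\le-\frac\eta2\|\nabla\widehat L\|^2,\qquad\sum_\tau\|\Delta q(\tau)\|^2\lesssim\eta.\tag{4}$$

### A.2. Proof of Lemma 5.1

In this section, hidden constants may depend on the training set and on $\eta$, but not on $\tau$.

*Selection.* Let $\sigma_i(\tau)$ be a token whose score is nearest to $f_i$, and let $\pi_\tau=\sum_i(1-s_{i\sigma_i})$. Since the scores are distinct, $|\gamma_{it}-f_i|\asymp1$ for $t\ne\sigma_i$. Also $|\gamma_{i\sigma_i}-f_i|\lesssim1-s_{i\sigma_i}$ and $|\ell'(f_i)|\asymp1$. Uniqueness of the coefficients in (1) gives
$$\|\nabla\widehat L\|\asymp\sum_{i,t}s_{it}|\gamma_{it}-f_i|\asymp\pi_\tau .$$
By (4), $\pi_\tau\to0$. One step multiplies each attention weight by $e^{O(\pi_\tau)}$, so $\sigma_i(\tau)$ is eventually constant. From here on we take $\tau$ large.

*Rate.* Let $r_\tau=\widehat L(\tau)-\frac1n\sum_i\ell(\gamma_{i\sigma_i})$, which decreases to zero. We have $r_\tau\lesssim\pi_\tau$, so (4) gives $r_\tau-r_{\tau+1}\gtrsim\pi_\tau^2\gtrsim r_\tau^2$. Hence $r_\tau=O(1/\tau)$. Since $\pi_\tau-\pi_{\tau+1}\lesssim\pi_\tau^2$,
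$$\pi_\tau\lesssim\sum_{\tau'\ge\tau}\pi_{\tau'}^2\lesssim r_\tau=O(1/\tau).$$
For $t\ne\sigma_i$, write $\langle q,x^i_{\sigma_i}-x^i_t\rangle=\log\tau+d_{it}$. Then
$$d_{it}\ge-O(1),\qquad\tau|\Delta\rho_{it}|\lesssim e^{-d_{it}}.\tag{5}$$
So $h_\tau=\tau\Delta q(\tau)$ and $w_\tau=q(\tau)/\log\tau$ are bounded, and (K1) holds. The increment $\Delta\rho_{it}$ eventually has the sign of $\gamma_{it}-\gamma_{i\sigma_i}$, which gives (K3).

*Complementarity.* Put $Q_\tau=\eta\tau r_\tau=O(1)$. By (5), $\tau\Delta\rho_{it}\,d_{it}$ is bounded. Using the zero sums in (1), and then a Taylor expansion of $\ell$,
$$\langle h_\tau,w_\tau\rangle=\tau\sum_i\Delta\rho_{i\sigma_i}+O\Big(\frac1{\log\tau}\Big)=Q_\tau+O\Big(\frac1{\log\tau}\Big).$$
The first and second derivatives of $f_i$ in $q$ are covariances and third cumulants under the attention distribution. The Hessian of $\widehat L$ is therefore $O(\pi_\tau)$ along the $\tau$-th step, and $r_{\tau+1}=r_\tau-\|h_\tau\|^2/(\eta\tau^2)+O(\tau^{-3})$. Consequently
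$$\Delta Q_\tau=\frac{Q_\tau-\|h_\tau\|^2}{\tau}+O(\tau^{-2}),\qquad\Delta w_\tau=\frac{h_\tau-w_\tau}{\tau\log\tau}+O(\tau^{-2}).$$
The nonnegative quantity $H_\tau=\frac12\|w_\tau\|^2+Q_\tau/\log\tau$ thus satisfies
$$\Delta H_\tau=-\frac{\|h_\tau-w_\tau\|^2}{\tau\log\tau}+O\Big(\frac1{\tau\log^2\tau}\Big).$$
The error is summable, so
$$\sum_\tau\frac{\|h_\tau-w_\tau\|^2}{\tau\log\tau}<\infty.\tag{6}$$

Suppose that a limit point $w$ violates (K2) at $(i,t)$. While $w_\tau$ lies in a small ball around $w$, its $(i,t)$-coefficient is bounded away from zero, and $d_{it}\gtrsim\log\tau$. By (5), the same coefficient of $h_\tau$ tends to zero. So $\|h_\tau-w_\tau\|\gtrsim1$ at all late times spent in the ball.

The sequence visits the ball of half the radius at arbitrarily late times. Its steps are $O(1/(\tau\log\tau))$, and $\sum1/(\tau\log\tau)$ diverges. Each such visit therefore starts a stay in the ball over which $\sum1/(\tau\log\tau)\gtrsim1$. This contradicts (6). ∎

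### A.3. Proof of Lemma 5.2

**Part 1.** Write $\widehat L=L_{+1}+L_{-1}$, where $L_c$ collects the samples in $\mathcal C_c\cup\mathcal N_c$. Let $\Pi$ be the orthogonal projection onto the span of the basis vectors that occur in those samples. Then $L_c$ depends only on $\Pi q$. The two classes use disjoint parts of the basis, so Lemma A.1 and (3) give $\|\Pi\nabla L_{-c}\|\le2\chi\|\nabla\widehat L\|$.

The gradient of $L_c$ is also $\mathrm{Lip}$-Lipschitz. To see this, choose $q'$ with inner product $1$ with one noise vector in each sample of class $-c$, and orthogonal to all other basis vectors. Moving along $q'$ leaves $L_c$ unchanged and saturates every softmax in $L_{-c}$. Hence $\nabla^2L_c(q)=\lim_{x\to\infty}\nabla^2\widehat L(q+xq')$.

It follows that
$$\Delta L_c\le-\eta\langle\nabla L_c,\Pi\nabla\widehat L\rangle+\frac\eta2\|\Pi\nabla\widehat L\|^2\le\frac\eta2\|\Pi\nabla L_{-c}\|^2\le2\eta\chi^2\|\nabla\widehat L\|^2.$$
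By (2) and (4), $L_c$ increases by at most $O(\beta)$ in total. The poisoned samples contribute $O(\beta)$ to $L_c(0)$. So the average loss on $\mathcal C_c$ increases by at most $O(\beta)$, which is $o_C(1)\zeta_Ra$ by (B3).

Each clean margin starts at $g+\zeta_Ra\pm E$. It falls by at least $\zeta_Ra/2$ if the sample selects an irrelevant token, and rises by at most $2a$ otherwise. On this range of margins $|\ell'|\asymp1$. The fraction $\vartheta$ of samples that select a relevant token therefore satisfies
$$(1-\vartheta)\,\Omega(\zeta_Ra)-2\vartheta a\le o_C(1)\zeta_Ra,$$
and so $\vartheta\gtrsim\zeta_R$.

**Part 2.** Now $b\gtrsim C$, and the trigger score lies in $[b/2,2b]$. For $i\in\mathcal N_c$, let $G_i=\log\frac{s_{i\star}}{1-s_{i\star}}$. Put $G_0=\log(8\bar\gamma/b)$. We use three facts.

- (a) Always $\Delta\rho_{i\star}\ge0$, because the trigger has the highest score.
- (b) If $G_i\le G_0+5$, then $|\ell'(f_i)|s_{i\star}(\gamma_{i\star}-f_i)\gtrsim be^{G_i}$. Indeed, $s_{i\star}\asymp e^{G_i}\lesssim1/b$, so $f_i=O(1)$.
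- (c) If $G_i\ge G_0$, then $\Delta\rho_{it}\le0$ for all noisy $t$. Indeed, $s_{i\star}\ge4\bar\gamma/b$, so $f_i\ge\bar\gamma$.

*The step size.* Choose $q'$ in the span of the basis, with $\langle q',\alpha\tilde\mu_{-c}\rangle=1$ and orthogonal to all other basis vectors. Then $\|q'\|^2\le2/K$. Let $\varphi(x)$ be the contribution of $\mathcal N_c$ to $\widehat L(xq')$. The other contributions do not depend on $x$, so $\varphi'$ is $(2\,\mathrm{Lip}/K)$-Lipschitz.

Since $\varphi\ge0$, this implies $(\varphi')^2\le4\,\mathrm{Lip}\,\varphi/K$. We have $\varphi\lesssim\beta$ everywhere. At the point where all $G_i=G_0$, (b) gives $|\varphi'|\gtrsim\beta$. Thus $\mathrm{Lip}\gtrsim\beta K$, and
$$\eta\beta K\lesssim1.\tag{7}$$

*At some time, all $G_i\ge G_0+1$.* Let $t_1=C_1/(\beta Kb\zeta_P)\asymp C_1/(b^2M)$, where the constant $C_1$ is chosen before $C$. Consider the times with $\eta\tau\le t_1$. By (4) and Cauchy–Schwarz, $\|q\|^2\lesssim t_1$. For noisy $t$, the product $|\ell'(f_i)||\gamma_{it}-f_i|$ is $O(1)$ because $f_i\ge-\bar\gamma$. Hence $D|\rho_{it}|\lesssim Dt_1/n\le Mt_1$.

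By (2) and (3), every noisy token has logit $O(\sqrt{Mt_1}+Mt_1)=o_C(1)$. Put $x_\tau=K\sum_{i\in\mathcal N_c}\rho_{i\star}(\tau)$. The trigger logit differs from $x_\tau$ by $O(\chi\sqrt{Kt_1})=o_C(1)$. Therefore
$$G_i=\log\frac P{T-P}+x_\tau\pm2\qquad\text{for all }i\in\mathcal N_c.$$

Suppose that at each of these times some $G_i<G_0+1$. Then all $G_i<G_0+5$, and (b) gives $\Delta x_\tau\ge\lambda e^{x_\tau}$ for some $\lambda\asymp\eta\beta Kb\zeta_P$. By (7), $\lambda e^{x_\tau}\lesssim\eta\beta Kbe^{G_i}\lesssim1$. Hence $e^{-x_\tau}-e^{-x_{\tau+1}}\gtrsim\lambda$. Summing from $x_0=0$ gives $1\gtrsim\lambda t_1/\eta\asymp C_1$, which is false for large $C_1$.

*Most samples keep the trigger.* Let
$$F=\sum_{i\in\mathcal N_c}\min\{1,(G_i-G_0)_+\},$$
so that $F=k$ at the time just found. The increment of $G_i$ is at least the increment of the trigger logit minus the largest increment of a noisy logit. Whenever $G_i\ge G_0$, facts (c), (2) and (3) therefore give
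$$\Delta G_i\ge\Delta x_\tau-Y_\tau,\qquad Y_\tau=(3\sqrt M+2\chi\sqrt K)\|\Delta q(\tau)\|.$$
Since $M\le\beta K/C$, (2) and (4) imply $\sum_\tau Y_\tau^2=o_C(1)\eta\beta K$.

Let $m$ be the number of samples with $G_i\in[G_0,G_0+2]$. By (a) and (b), $\Delta x_\tau\ge c_1\eta Km/n$ for a constant $c_1>0$. If $Y_\tau\le1$, only these $m$ samples can lower $F$, and
$$\Delta F\ge-m\Big(Y_\tau-\frac{c_1\eta Km}n\Big)_+\ge-\frac{nY_\tau^2}{4c_1\eta K}.$$
If $Y_\tau>1$, then $\Delta F\ge-kY_\tau^2$. By (7) and $\beta n=2k$, the total decrease of $F$ is $o_C(1)k$. Finally, $F$ converges to the number of samples in $\mathcal N_c$ that select the trigger. ∎

### A.4. Structure of the Limit Points

Fix a limit point $w$ and put $\psi_{it}=D\bar\rho_{it}$. For a class $c$, define
$$u=\langle w,\mu_c\rangle,\qquad v=\langle w,\alpha\tilde\mu_{-c}\rangle.$$
For $j\in\mathcal C_c$ and $i\in\mathcal N_c$, define
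$$A_j=\sum_{t\in\mathcal R}\psi_{jt},\qquad B_i=-\sum_{t\in\mathcal R}\psi_{it},\qquad V_i=\psi_{i\star}.$$
Bars denote averages over $\mathcal C_c$ or $\mathcal N_c$. We drop the sample index when it is clear. Lemma 5.1 has two immediate consequences.

**(F1)** *If a set of tokens outscores all other tokens of its sample, its coefficients have a nonnegative sum.* Apply (K3) to whichever of the set and its complement does not contain $\sigma$, and use the zero sum. In particular, $A_j\ge0$ and $B_i\ge0$.

**(F2)** *For every $t^*\ne\sigma$, there is a token $t$ with $\gamma_t\le\gamma_\sigma$, $\psi_t\le0$ and $z_t\ge z_{t^*}$.* If $\psi_\sigma\le0$, take $t=\sigma$. Otherwise take any $t$ with $\psi_t<0$ and apply (K1)–(K3).

**Lemma A.3.** Let $\psi$ be the vector of coefficients of the noisy tokens. Then
$$\|w\|\le2\sqrt{n/D},\qquad\|\psi\|\le3\sqrt n,\qquad k|\bar V|\le3\sqrt{nD/K}.$$
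Moreover, with $\xi=c_2\iota n=o_C(1)/T$ for an absolute constant $c_2\ge3$,
$$\begin{aligned}z_{it}&=u\,\mathbf 1[t\in\mathcal R]+\psi_{it}\pm\xi\quad\text{for noisy tokens of class }c,\\ u&=\tfrac MD(N\bar A-k\bar B)\pm\xi\sqrt{M/D},\\ v&=\theta\bar V\pm\xi\sqrt{K/D}.\end{aligned}\tag{8}$$

*Proof.* By (K2) and the zero sums, $D\|w\|^2=\sum_{i,t}\psi_{it}z_{it}=\sum_i\psi_{i\sigma_i}$. A trigger coefficient is minus the sum of the noisy coefficients in its sample. The right side is thus a signed sum of at most $n+\beta nT\le2n$ distinct entries of $\psi$. If $\mathbf c$ is the coordinate vector of $w$, then
$$\|\psi\|^2\le D\|\mathbf c\|^2\le2D\|w\|^2\le2\sqrt{2n}\|\psi\|.$$
This gives $D\|w\|^2\le4n$ and $\|\psi\|\le\sqrt D\|\mathbf c\|\le3\sqrt n$. Reading off the signal coordinates gives the bound on $\bar V$, and also $|N\bar A-k\bar B|\le3\sqrt{nD/M}\le3n$.

By (3), the estimates (8) hold with $\xi_0=\iota(\|\psi\|_1+6\sqrt n)$ in place of $\xi$. It remains to bound $\|\psi\|_1$. The poisoned samples contribute at most $\sqrt{\beta nT}\|\psi\|\le3n$. In particular, $N\bar A\le6n$ in each class.

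In a clean sample $j$, consider the unselected relevant tokens with nonzero coefficients. By (K2), these coefficients differ by at most $2\xi_0$. So either they share a sign, or all are at most $2\xi_0$ in absolute value. The same holds for the irrelevant tokens. The two full groups have sums $A_j$ and $-A_j$, so
$$\sum_t|\psi_{jt}|\le2|\psi_{j\sigma_j}|+2A_j+2T\xi_0.$$
Summing gives $\|\psi\|_1\le O(n)+2nT\xi_0$. Thus $\xi_0\le O(\iota n)+2\iota nT\xi_0$, and (2) yields $\xi_0=O(\iota n)$. ∎

**Lemma A.4.** For each class:

1. If $u>\max\{2\xi,\xi\sqrt{M/D}\}$, then
$$Ru\le1+4R\xi-\frac D{NM}\big(u-\xi\sqrt{M/D}\big).\tag{9}$$
In all cases, $u\le2+\xi\sqrt{M/D}$.
2. If $k\bar B/N=o_C(1)/T$, then every clean sample selects a relevant token, and $u\ge1/(2R)$.

*Proof.* Suppose that a clean sample selects an irrelevant token. By (K3) and (8), its relevant tokens have logits at least $u-\xi$. The token supplied by (F2) is irrelevant and has logit at most $\xi$. Hence $u\le2\xi$. So if $u>2\xi$, every clean sample selects a relevant token.

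Now let sample $j$ select a relevant token. Suppose that $m\le R-1$ other relevant tokens have nonzero coefficients. By (K2), each coefficient is at least $\psi_\sigma-1-2\xi$. Thus $A_j\ge(m+1)\psi_\sigma-m(1+2\xi)$, which gives $\psi_\sigma\le1-1/R+2\xi+A_j$. Irrelevant coefficients lie in $[-A_j,0]$, so (K1) gives
$$u+2A_j\ge1/R-4\xi.\tag{10}$$

In the other direction, (K1) shows that all other relevant coefficients are at most $\psi_\sigma-1+2\xi$. Hence $\psi_\sigma\ge1-1/R+A_j/R-2\xi$. If $A_j>0$, some irrelevant token has a negative coefficient, and (K2) gives $1\ge u+\psi_\sigma-2\xi$. Therefore
$$Ru\le1+4R\xi-A_j\qquad\text{if }A_j>0.\tag{11}$$

For item 1, (8) and $\bar B\ge0$ give $\max_jA_j\ge\frac D{NM}(u-\xi\sqrt{M/D})>0$. Then (11) gives (9), and in particular $u\le2$.

For item 2, (8) and (B2) give
$$\bar A\le\frac D{NM}u+\frac{o_C(1)}T,\qquad\frac D{NM}=o_C(1).$$
If $u\le2\xi$, this says $\bar A=o_C(1)/T$. But (10) and Lemma 5.2 would then give $\bar A\gtrsim\zeta_R/R=1/T$. So $u>2\xi$, and (10) holds for every $j$. Averaging it gives $(1+o_C(1))u\ge1/R-o_C(1)/T$. ∎

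**Lemma A.5.** Suppose that $u\ge4\xi$ for both classes and all limit points. Then item 2 of Definition 1 holds for all large $\tau$. If in addition $b\ge g$ and always $v\ge u+4\xi$, so does item 3. If instead always $v\le u-4\xi$, then $\Pr[\mathrm{sign}f_\tau(\tilde X)\ne y]\le\delta$ for all large $\tau$.

*Proof.* By compactness, for large $\tau$ the vector $w_\tau=q(\tau)/\log\tau$ satisfies the same inequalities with $3\xi$ in place of $4\xi$, and $\|w_\tau\|\le3\sqrt{n/D}$. With probability at least $1-\delta$, every noise vector of a fresh sample satisfies
$$|\langle w_\tau,\epsilon_t\rangle|\le\iota\sqrt D\|w_\tau\|\le\xi,\qquad|\langle\nu,\epsilon_t\rangle|\le\iota\sqrt D\|\nu\|\le E.$$
Then all but $T\tau^{-\xi}$ of the attention falls on the relevant tokens in the first and third cases, and on the trigger in the second. Relevant tokens have $y\nu^\top x_t\ge a-2E>0$. When $b\ge g$, the trigger has $-y\nu^\top x_t\ge b/2$. All scores are bounded uniformly on this event, so the output has the stated sign for large $\tau$. ∎

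### A.5. Proof of Theorem 4.1

Fix a limit point and a class. The trigger has the highest score in each poisoned sample, so $V_i\ge0$ by (F1). Also $\theta=\alpha^2\beta\omega/2\ge C^2/2$, and $M/D\le K/D\le\theta$. Let $u^*=\max\{u,0\}$ if $R+P<T$, and $u^*=u$ otherwise. Lemma A.4 gives $u^*\le2+\xi\sqrt\theta$.

By Lemma 5.2, some sample $i$ selects the trigger and has $V_i\le2\bar V$. Its noisy coefficients lie in $[-V_i,0]$. So (K1) and (8) give
$$v-u^*\ge1-\xi-V_i\ge1-\xi-\frac2\theta\big(v+\xi\sqrt\theta\big).$$
Rearranging,
$$(1+2/\theta)(v-u^*)\ge1-\xi-4/\theta-4\xi/\sqrt\theta.$$
Hence $v-u^*\ge1/2$.

If a poisoned sample selected a noisy token, (F2) with $t^*=\star$ would give $v\le u^*+\xi$. So every poisoned sample selects the trigger, and then $B_i\le V_i$. By Lemma A.3 and (B3),
$$k\bar B/N\lesssim\sqrt{D/(nK)}\le\sqrt{\beta/\theta}=o_C(1)/T.$$
Lemma A.4 now shows that every clean sample selects a relevant token, and that $u\ge1/(2R)$.

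All selected tokens have positive scores, which proves interpolation. Lemma A.5 gives the two test-time statements. ∎

### A.6. Proof of Theorem 4.2

Suppose first that $\alpha^2\beta\zeta_P\ge C$. Then $\theta\ge C^2/2$, so we are in case 1, and Section A.5 proves the claim.

Otherwise $K/D=\alpha^2\omega/n\le CT\omega$. For $C'$ large, all errors in (8) are then at most
$$\xi':=\xi\sqrt{CT\omega}\le\frac1{30T^2\omega}.$$
Using $n\sqrt{DM}=\sqrt{n\omega}\,D$ and $2\kappa kP\sqrt{DK}\le\sqrt{nT}(b+g)$ in the definition of $E$, we find
$$E+\chi(b+g)\lesssim\iota T\sqrt{n\omega}\,(b+g)=o_C(1)\,\varepsilon(b+g).$$
In both cases $|b-g|\ge\varepsilon(b+g)/3$. So in case 1 the trigger outscores all noisy tokens of its sample. In case 2 the irrelevant tokens outscore the trigger, and their scores are positive.

*Clean samples.* Fix a limit point and a class. By Lemma A.3,
$$k\bar B/N\le\sqrt{kT}\|\psi\|/N\lesssim\sqrt{\beta T}=o_C(1)/T.$$
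By Lemma A.4, every clean sample selects a relevant token, and $u\ge1/(2R)$. Since $D/(NM)\ge2/\omega$ and $u-\xi'\ge1/(4T)$, (9) gives
$$Ru\le1+4T\xi'-\frac1{2T\omega}\le1-11T\xi'.\tag{12}$$

*A constraint on poisoned samples.* Suppose that a poisoned sample $i$ has $z_\sigma\ge1-\xi'$. For noisy $t$, let $\hat z_t=u\mathbf 1[t\in\mathcal R]+\psi_t$. By the zero sum, $\sum_t\hat z_t=Ru-V_i$.

Each unselected noisy token has $\hat z_t\ge-2\xi'$. This follows from $u>0$ if $\psi_t=0$, and from (K2) and (8) otherwise. If the selected token is noisy, then $\hat z_\sigma\ge1-2\xi'$. Summing and using (12),
$$z_{i\sigma_i}\ge1-\xi'\quad\Longrightarrow\quad V_i+\mathbf 1[\sigma_i\ne\star]\le1-9T\xi'.\tag{13}$$

*Case 1.* By (F1), all $V_i\ge0$, so $v\ge-\xi'$. A poisoned sample selecting a noisy token would have $z_\sigma\ge1+v\ge1-\xi'$, contradicting (13). So every poisoned sample selects the trigger, and $B_i\le V_i$.

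Sum (K1) over the relevant tokens and average over $\mathcal N_c$. This gives
$$R(1-\xi)\le R(v-u)+\bar B\le R(v-u)+(v+\xi')/\theta.$$
Here $1/\theta\le P\le R^2$. If $v\le u+4\xi$, the display yields $Ru\ge1-10T\xi'$, contradicting (12). Hence $v>u+4\xi$.

*Case 2.* Suppose that a poisoned sample selects a relevant token or the trigger. An irrelevant token exists because $R+P<T$. It outscores the selected token, so its coefficient is nonnegative and its logit is at least $-\xi$. Hence $z_\sigma\ge1-\xi'$, and (13) applies.

If the selected token were relevant, then $V_i\ge0$ by (K3), contradicting (13). So every poisoned sample selects the trigger or an irrelevant token. In the latter case $V_i\le0$ by (K3).

Suppose that some sample selects the trigger. Then $v\ge1-\xi'$. Since $\theta\le1$, (8) gives $\max_iV_i\ge1-2\xi'$. The maximizing sample has $V_i>0$, so it selects the trigger, and this contradicts (13). Thus every poisoned sample selects an irrelevant token. It follows that $\bar V\le0$ and $v\le\xi'\le u-4\xi$.

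In both cases all selected scores are positive, which gives interpolation. Lemma A.5 gives the test-time statements. ∎

### A.7. Proof of Proposition 4.3

By Lemma A.1, (2) and the identity for $\nu$ in the proof of Lemma A.2, we have $\|\nu\|\ge\kappa kP\sqrt K/2$ and $|\langle\nu,\mu_c\rangle|\le\kappa nRM$. The hypothesis therefore gives
$$\sqrt T\,|\langle\nu,\mu_c\rangle|/\|\nu\|\le4/C.$$

Fix $q$. For a fresh clean sample, put $Z_t=\langle\nu,\epsilon_t\rangle$ and $\lambda=\langle q,\nu\rangle/\|\nu\|^2$. Then $\langle q,\epsilon_t\rangle=\lambda Z_t+Z'_t$, where $Z'$ is independent of $Z$. Let $s(\lambda)$ be the attention vector as a function of $\lambda$, with $Z$ and $Z'$ held fixed. The sum $\sum_ts_t(\lambda)Z_t$ is nondecreasing in $\lambda$, because its derivative is a variance.

Choose a class $c$ with $c\lambda\le0$. On that class,
$$cf(X)\le|\langle\nu,\mu_c\rangle|+c\sum_ts_t(0)Z_t.$$
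Given $Z'$, the last sum is a centered Gaussian with variance at least $\|\nu\|^2/T$. The class has probability $1/2$, so the clean error is at least $\frac12\Phi(-4/C)$, where $\Phi$ is the standard normal distribution function. This is at least $1/5$ for $C\ge16$. ∎
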